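# HOW MANY HOPS DOES A GRAPH FILTER NEED? DIRECT AND INVERSE THEOREMS FOR MULTI-HOP GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-hop graph neural networks (GNNs) combine a few powers of the normalized adjacency matrix, and these powers may be arbitrarily large. We determine how many powers are needed to realize a given filter on all graphs. Cover the spectrum by overlapping bands that shrink dyadically toward its endpoints, and add up the polynomial degrees that the filter needs on the separate bands, together with a count of its drift across them. For every continuous filter, this sum and the optimal number of hops have the same algebraic rate of growth, with no logarithmic loss. For Lipschitz filters they agree at every accuracy, up to constants and an additive squared logarithm. Consequently, a bank of $P$-hop filters with $P=1,2,4,\dots$ is rate-optimal among all hop sets, and hops are as expressive as PageRank-type resolvents. The proof rests on a new localized Bernstein inequality for exponential sums. Infinite-depth filters that are absolutely summable and Lipschitz need $(4/\pi^2+o(1))\log^2(1/\varepsilon)$ hops in the worst case, and no continuous parametrization does better. Their minimax learning rate from $n_l$ labels is $(1+o(1))\log^2 n_l/(\pi^2n_l)$.

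## 1 INTRODUCTION

A spectral GNN is built around its graph filter. ChebNet (Defferrard et al., 2016) and GPR-GNN (Chien et al., 2021) learn one weight for each hop up to a fixed depth. PPNP (Klicpera et al., 2019) and ARMA networks (Bianchi et al., 2022) reach infinite depth through resolvents. MixHop (Abu-El-Haija et al., 2019) and SIGN (Frasca et al., 2020) combine selected powers of the adjacency matrix. In this last design, the number of selected powers determines how many filter weights are learned and how many propagated signals are stored.

*Towards the Universal Learning Principle for Graph Neural Networks*, cited below as ULP, proposes that an infinite-depth filter should have absolutely summable coefficients and be Lipschitz. To save parameters it introduces the $P$-hop filter, which uses the hops $P,2P,\dots,KP$. It closes by asking for a comprehensive theory of that filter, and for designs whose complexity is free of $K$.

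Both requests lead to one question: **how many hops does a given filter need when the hops can be chosen freely, and which should they be?** This is a nonlinear approximation problem in which neither the exponents nor the coefficients are bounded. Classical results indexed by polynomial degree do not answer it.

Our contributions are as follows. 1) We prove direct and inverse theorems that characterize the hop count of every continuous filter. The optimal rate is attained by $P$-hop filters with dyadic strides run in parallel. The same characterization holds for rational filters with real poles. 2) For the ULP class we find the exact asymptotic hop count and an explicit optimal schedule. Any single stride needs $\Omega(\varepsilon^{-1/2})$ hops, against $O(\log^2(1/\varepsilon))$ for this schedule. 3) We show that a learner can compete with the best of all hop sets at an additive polylogarithmic price, and we find the minimax rate of the ULP class with its constant.

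## 2 PRELIMINARIES

**Notations.** Let $\mathbf A$ be the symmetric nonnegative adjacency matrix of a graph on $n$ nodes with positive degrees, and let $\tilde{\mathbf A}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. A *filter* is a continuous function $g:[-1,1]\to\mathbb R$, with supremum norm $\|g\|$. Its variable is $t=1-\lambda$, where $\lambda$ is the Laplacian eigenvalue. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Every $t\in(-1,1]$ is an eigenvalue of $\tilde{\mathbf A}$, with eigenvector $(1,-1)^\top$, for the two-node graph
$$\mathbf A=\begin{pmatrix}1&w\\ w&1\end{pmatrix},\qquad w=\frac{1-t}{1+t}.\tag{1}$$
Hence $\|g-p\|$ is exactly the supremum of $\|g(\tilde{\mathbf A})-p(\tilde{\mathbf A})\|_2$ over all graphs.

**Hops and poles.** A filter with *hop set* $S\subset\{1,2,\dots\}$ has the form $p(t)=\theta_0+\sum_{k\in S}\theta_kt^k$. The *hop number* $H_\varepsilon(g)$ is the least $|S|$ for which such a $p$ satisfies $\|g-p\|\le\varepsilon$.

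A *real-pole filter* is a real rational function whose poles lie in $(\mathbb R\cup\{\infty\})\setminus[-1,1]$. These are the filters built from $\tilde{\mathbf A}$ and resolvents $(\mathbf I-\alpha\tilde{\mathbf A})^{-1}$, $-1<\alpha<1$, by products and linear combinations. The *pole number* $H^*_\varepsilon(g)$ is the least degree of a real-pole filter within $\varepsilon$ of $g$.

**Bands.** Put $t_j=1-2^{-j}$ and $t_{-j}=-t_j$ for $j\ge0$. The *bands* are $I_j=[t_{j-1},t_{j+1}]$, $j\in\mathbb Z$. Let $d_j(g,\varepsilon)$ be the least degree of a polynomial within $\varepsilon$ of $g$ on $I_j$, with constants having degree zero.

A filter can be nearly constant on each band and still drift across many bands. To count this, let $V_\varepsilon(g)$ be the largest $k$ for which there are integers $a_1<b_1\le a_2<\dots\le a_k<b_k$ with $|g(t_{b_i})-g(t_{a_i})|>2\varepsilon$ for all $i$. The *band complexity* is
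$$B_\varepsilon(g)=\sum_{j\in\mathbb Z}d_j(g,\varepsilon)+V_\varepsilon(g).$$
It is finite by continuity at $\pm1$, and it involves no search over hop sets. It is unchanged by adding a constant or reflecting $t$. Directly from the definitions,
$$B_{\varepsilon+\delta}(g+h)\le B_\varepsilon(g)+B_\delta(h),\qquad B_\varepsilon(g)=0\ \text{ if }\|g\|\le\varepsilon.\tag{2}$$

**Classical estimates.** For $\varrho>1$, the $\varrho$-ellipse of an interval $I$ is the filled ellipse with foci at the endpoints of $I$ and semiaxes summing to $\varrho|I|/2$. We use three standard facts (DeVore and Lorentz, 1993).

- **(F1)** A polynomial of degree $k$ bounded by $1$ on $I$ is bounded by $\varrho^k$ on the $\varrho$-ellipse.
- **(F2)** A function that is real on $I$, and analytic and bounded by $1$ on the $\varrho$-ellipse, is within $2\varrho^{-k}/(\varrho-1)$ on $I$ of a polynomial of degree at most $k$.
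- **(F3)** A polynomial $q$ of degree $k$ satisfies $\|q'\|\le k^2\|q\|$.

## 3 RELATED WORKS

### 3.1 MULTI-HOP GRAPH FILTERS

Dyadic powers of a diffusion operator go back to diffusion wavelets (Coifman and Maggioni, 2006). Recent work learns how hop features are extracted (Herath et al., 2026), studies the depth needed for long-range propagation (Bianchi, 2026), and bounds generalization in terms of depth and polynomial order (Martirosyan et al., 2026). Our question concerns the number of powers when their size is unrestricted.

### 3.2 APPROXIMATION WITH FEW TERMS

Müntz–Jackson theorems bound the error for a prescribed set of exponents (von Golitschek, 1970). For free exponents, the closest result we know is the sharp inequality of Borwein and Erdélyi (1996). For a constant plus $m$ real exponentials, bounded by $1$ on the half-line, it gives $\sup_s|sf'(s)|\le2m-1$. This limits the resolution on each band separately. We show that all the bands share one budget of size $O(m)$.

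For rational functions with unrestricted complex poles, matching direct and inverse theorems are known through the work of Pekarskii and others (Pekarskii, 1984; Petrushev and Popov, 1987). That theory is our model, but its approximation classes are different. We know of no earlier characterization for free monomials.

Root-exponential rates for analytic functions with endpoint singularities are classical (Newman, 1964; Stenger, 1993). Hermitian Krylov matrices with $K$ columns have numerical rank $O(\log K\log(1/\varepsilon))$ (Beckermann and Townsend, 2017). The order $\log^2(1/\varepsilon)$ in Theorem 2 is therefore expected, and that theorem uses classical tools.

We also borrow contour integrals with Blaschke products (Newman, 1976), the Laplace transform link between exponential sums and rational functions (Braess and Hackbusch, 2005), and the gluing of local approximants by approximate step functions (Petrushev and Popov, 1987).

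## 4 A PRINCIPLE FOR ALLOCATING HOPS

### 4.1 THE HOP NUMBER OF A GRAPH FILTER

Under $t=e^{-s}$, a filter with $m$ hops becomes an exponential sum. The following lemma says that each of its terms supplies a bounded amount of resolution around one scale, whatever cancellations occur among the coefficients.

**Lemma 1.** *Let $f(s)=c_0+\sum_{i=1}^mc_ie^{-\lambda_is}$, with $c_i\in\mathbb R$, $\lambda_i>0$, $m\ge1$ and $|f|\le1$ on $[0,\infty)$. There are integers $j_1,\dots,j_m$ such that, with $\rho_j=\sum_i2^{-|j-j_i|/3}$,*
$$|sf'(s)|\le C\sqrt{\rho_j}\,e^{C\rho_j}\quad\text{on }W_j=\{s:|\arg s|\le\pi/8,\ 2^{-j-2}\le|s|\le2^{-j+2}\}\tag{3}$$
*for every $j\in\mathbb Z$. Moreover, for each integer $k\ge1$,*
$$\sum_{j\in\mathbb Z}\ \max_{2^{-j}\le s\le2^{1-j}}|s^kf^{(k)}(s)|^{1/k}\le C_k\,m.\tag{4}$$

For $k=1$, inequality (4) replaces the supremum in the Borwein–Erdélyi bound by a sum over all scales, at the cost of a constant.

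The matching architecture is the *dyadic bank*
$$p(t)=\sum_{j=0}^J\sum_{k=0}^{K_j}(\beta_{jk}+\beta'_{jk}t)\,t^{k2^j}.\tag{5}$$
Branch $j$ applies $P$-hop filters with $P=2^j$ to the signal and to its one-step propagation. We call $\sum_jK_j$ the *total order*. The bank has at most $1+2\sum_jK_j$ hops.

**Theorem 1.** *Let $g$ be any continuous filter and let $\varepsilon>0$.*

*(a) Some dyadic bank of total order at most $CB_\varepsilon(g)$ is within $10\varepsilon$ of $g$, and*
$$H_{10\varepsilon}(g)\le CB_\varepsilon(g).$$
*If $g$ is $L$-Lipschitz, the bank can be taken with $J\le C\log(2+L/\varepsilon)$.*

*(b) Conversely,*
$$B_{2\varepsilon}(g)\le CH_\varepsilon(g)\log^2\!\Big(2+\frac{\|g\|}\varepsilon\Big)\qquad\text{and}\qquad B_{2\varepsilon}(g)\le C\sum_{i\ge0}(i+1)^2H_{2^i\varepsilon}(g).$$

*(c) If $g$ is $L$-Lipschitz, then*
$$B_{2\varepsilon}(g)\le C\big(H_\varepsilon(g)+\log^2(2+L/\varepsilon)\big).$$

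*All four displayed inequalities also hold with $H^*$ in place of $H$.*

The second inequality in (b) removes all logarithmic losses at algebraic rates.

**Corollary 1.** *For every continuous filter $g$ and every $\gamma>0$, as $\varepsilon\to0$,*
$$H_\varepsilon(g)=O(\varepsilon^{-\gamma})\iff B_\varepsilon(g)=O(\varepsilon^{-\gamma})\iff H^*_\varepsilon(g)=O(\varepsilon^{-\gamma}).$$
*The same equivalences hold with $\Theta$ in place of $O$. Dyadic banks attain the rate.*

The proofs are in Appendices A.1–A.3. Some additive term is necessary in (c). The $1$-Lipschitz filter $t^k/k$, with $k=\lceil\varepsilon^{-1/2}\rceil$, has one hop but has positive degree on $\Omega(\log(1/\varepsilon))$ bands.

### 4.2 CONNECTIONS WITH EXISTING GNNS

**PPNP and ARMA.** By Theorem 1, a real-pole filter of degree $m$ and norm at most $1$ is within $\varepsilon$ of a filter with $Cm\log^2(2+1/\varepsilon)$ hops. The converse holds as well. Neither statement depends on how close the poles are to the spectrum or how long the hops are.

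**ChebNet and GPR-GNN.** For a sharp feature inside the spectrum, consecutive hops can already be optimal. For $g(t)=|t|$, Bernstein's classical estimate gives $d_0(g,\varepsilon)=\Theta(1/\varepsilon)$, so $H_\varepsilon(g)=\Theta(1/\varepsilon)$. Complex poles achieve $O(\log^2(1/\varepsilon))$ here (Newman, 1964), which shows that the restriction to real poles in Theorem 1 is essential.

**Long-range filters.** Consider $g(t)=\log^{-a}(4/(1-t))$ with $a>0$. By (F3), it needs $\exp(\Omega(\varepsilon^{-1/a}))$ consecutive hops. For $j\ge1$, its oscillation on $I_j$ and on a thin ellipse around $I_j$ is $\Theta(j^{-a-1})$. Thus (F2) gives $B_\varepsilon(g)=\Theta(\varepsilon^{-1/(a+1)})$, and Corollary 1 gives
$$H_\varepsilon(g)=\Theta(\varepsilon^{-1/(a+1)}).$$
This filter is monotone and analytic inside the spectrum. Neither counting zeros nor examining a single band detects the lower bound.

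### 4.3 INSTANTIATION: ONE HOP SET FOR THE WHOLE ULP CLASS

Fix $M,L>0$. The filters admitted by the ULP principle form the class
$$\mathcal F=\Big\{g(t)=\sum_{k\ge0}\theta_kt^k:\ \sum_k|\theta_k|\le M,\ g\text{ is }L\text{-Lipschitz on }[-1,1]\Big\}.$$

**Theorem 2.** *As $\varepsilon\to0$, each of the following numbers equals $\big(\frac4{\pi^2}+o(1)\big)\log^2(1/\varepsilon)$:*

1. *the least size of one hop set that approximates every $g\in\mathcal F$ within $\varepsilon$;*
2. *$\sup_{g\in\mathcal F}H_\varepsilon(g)$, where the hops may depend on $g$;*
3. *the least $m$ for which there are a continuous encoder $\mathcal E:\mathcal F\to\mathbb R^m$ and an arbitrary decoder $\mathcal D$ with $\|g-\mathcal D(\mathcal E(g))\|\le\varepsilon$ on $\mathcal F$.*

Apart from a negligible initial block, the optimal hop set consists of the pairs $\lceil e^{ih}\rceil,\lceil e^{ih}\rceil+1$, with $h\sim\pi^2/(2\log(1/\varepsilon))$, up to depth $\varepsilon^{-1-o(1)}$. Equally spaced hops are much less efficient.

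**Proposition 1.** *Suppose that, for some stride $P\ge1$, every $g\in\mathcal F$ is within $\varepsilon$ of a filter $q(t^P)$ with $\deg q\le K$. Then $K=\Omega(\varepsilon^{-1/2})$ as $\varepsilon\to0$, uniformly in $P$.*

The proofs are in Appendices A.4 and A.5.

## 5 GENERALIZATION ANALYSIS

We consider node regression on a known graph with a fixed signal $\mathbf x$, where $\|\mathbf x\|_n^2:=\frac1n\sum_vx_v^2\le1$. The learner sees $n_l\ge2$ independent copies of $(v,y)$, with $v$ a uniform node and $y\in[-1,1]$. Write $y^*_v=\mathbb E[y\mid v]$. The excess square risk of a predictor $\hat{\mathbf y}$ is $\|\hat{\mathbf y}-\mathbf y^*\|_n^2$.

**Theorem 3.** *(a) There is one learner such that, for every graph, signal and label distribution, every $L$-Lipschitz filter $g$ and every $\varepsilon>0$,*
$$\mathbb E\|\hat{\mathbf y}-\mathbf y^*\|_n^2\le2\|g(\tilde{\mathbf A})\mathbf x-\mathbf y^*\|_n^2+C\varepsilon^2+C\,\frac{H_\varepsilon(g)+\log^2(2+L/\varepsilon)}{n_l}.$$
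*The learner is not given $g$, $L$ or $\varepsilon$.*

*(b) Over all graphs, signals and label distributions with $\mathbf y^*=g(\tilde{\mathbf A})\mathbf x$ for some $g\in\mathcal F$, the minimax expected excess risk is*
$$\Big(\frac1{\pi^2}+o(1)\Big)\frac{\log^2n_l}{n_l}.$$

The proof is in Appendix A.6. The usual bound for selecting $m$ hops out of $K$ has a term of order $m\log(eK/m)/n_l$, which diverges at infinite depth. In (a) there is no depth limit, and the price of not knowing the hops is additive. The reason is the inverse theorem, which shows that searching over dyadic banks is enough. ULP bounds a classification generalization gap, so its rate is not directly comparable with these.

## 6 CONCLUSION

The number of hops that a filter needs is governed by the sum of its polynomial degrees on dyadic spectral bands. A single stride is inefficient, while a bank of dyadic strides attains every algebraic rate available to any hop set or real-pole filter. For the ULP class, geometric spacing is optimal including the leading constant.

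These results count parameters and propagated signals. They do not count the matrix products needed to form a long hop, and they do not constrain the size of the fitted coefficients. Characterizations under either constraint remain to be found.

# A APPENDIX

## A.1 PROOF FOR LEMMA 1

Define
$$N(r)=\sum_{i=1}^m\min(r/\lambda_i,\lambda_i/r)^{1/2},\qquad r>0.$$
For $a\ge1$ this function satisfies
$$a^{-1/2}N(r)\le N(ar)\le a^{1/2}N(r).\tag{6}$$
We begin with an estimate of Bernstein–Walsh type.

**Lemma 2.** *Let $R$ be a rational function whose poles, with multiplicity, are among $-\lambda_1,\dots,-\lambda_m$. If $|R|\le1$ on $(0,\infty)$, then*
$$|zR'(z)|\le C_0N(|z|)e^{C_0N(|z|)}\qquad\text{for }|\arg z|\le3\pi/4,$$
*where $C_0\ge1$ is absolute.*

*Proof.* Put $\mu_i=\sqrt{\lambda_i}$ and write $z=w^2$ with $\operatorname{Im}w\ge0$. The function $R(w^2)\prod_i\frac{w-i\mu_i}{w+i\mu_i}$ is analytic and bounded in the upper half-plane, and has modulus at most $1$ on $\mathbb R$. By the maximum principle,
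$$\log|R(z)|\le\frac12\sum_i\log\Big(1+\frac{4\mu_i\operatorname{Im}w}{|w-i\mu_i|^2}\Big)\le\sum_i\frac{2\mu_i|w|}{|w-i\mu_i|^2}.$$
If either $|\arg z|\le7\pi/8$ or $N(|z|)\le1/2$, then $|w-i\mu_i|\ge c\max(|w|,\mu_i)$ for every $i$. In either case $|R(z)|\le e^{CN(|z|)}$.

Now let $|\arg z|\le3\pi/4$ and $\nu=N(|z|)$. If $\nu\ge1/4$, Cauchy's estimate on the disc of radius $|z|/4$ about $z$ gives $|zR'(z)|\le4e^{C\nu}\le16\nu e^{C\nu}$.

If $\nu<1/4$, then (6) gives $N(|\zeta|)\le1/2$ on the annulus $4\nu^2|z|\le|\zeta|\le|z|/(4\nu^2)$. So $R$ is analytic and bounded by $C$ there. Cauchy's formula on the annulus gives $|zR'(z)|\le C\nu^2$. $\square$

**Proof of (3).** The function
$$R(z)=z\int_0^\infty f(s)e^{-zs}\,ds=c_0+\sum_i\frac{c_iz}{z+\lambda_i}$$
satisfies the hypotheses of Lemma 2. Let $\Gamma_r$ come in from infinity along $\arg z=-3\pi/4$, follow $|z|=r$ counterclockwise, and leave along $\arg z=3\pi/4$. For $|\arg s|\le\pi/8$ we may close the contour to the left. The residue theorem gives, for every $r>0$,
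$$sf'(s)=-\frac1{2\pi i}\int_{\Gamma_r}R'(z)e^{zs}\,dz.\tag{7}$$

We choose $r$ so that the decay of $e^{zs}$ overcomes the growth of $R'$ along both rays. By (6), the function $\phi(r)=r/N(r)$ satisfies $a^{1/2}\le\phi(ar)/\phi(r)\le a^{3/2}$ for $a\ge1$. Hence there is a unique $r_j>0$ with
$$b_j:=2^{-j}r_j=24C_0N(r_j),$$
and these radii satisfy $r_{j+1}\ge2^{2/3}r_j$.

Take $s\in W_j$ and $r=r_j$ in (7). By Lemma 2, the circular arc contributes at most $Cb_je^{5b_j}$. On the rays put $v=2^{-j}|z|\ge b_j$. There $|e^{zs}|\le e^{-v/12}$, while (6) gives
$$24C_0N(|z|)\le\sqrt{b_jv}\le v.$$
The rays therefore contribute at most $C\sqrt{b_j}\int_0^\infty v^{-1/2}e^{-v/24}\,dv$. Altogether, $|sf'(s)|\le C\sqrt{b_j}\,e^{Cb_j}$.

Choose $j_i$ with $r_{j_i}\le\lambda_i<r_{j_i+1}$. The geometric growth of the radii gives
$$\min(r_j/\lambda_i,\lambda_i/r_j)^{1/2}\le C2^{-|j-j_i|/3}.$$
Thus $b_j\le C\rho_j$, which proves (3).

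**Proof of (4).** For $s\in[2^{-j},2^{1-j}]$, the disc of radius $2^{-j-2}$ about $s$ lies in $W_j$. If $\rho_j\le1$, Cauchy's estimate applied to $f'$ gives $|s^kf^{(k)}(s)|\le C_k\sqrt{\rho_j}$.

If $\rho_j>1$, then $|f|\le e^{C\rho_j}$ on the disc and $|f|\le1$ on its real diameter. The two-constants theorem on each half-disc gives $|f|\le C$ on the concentric disc shrunk by the factor $2\rho_j$. Hence $|s^kf^{(k)}(s)|\le C_k\rho_j^k$.

Finally, $\sum_j(\rho_j+\rho_j^{1/(2k)})\le C_km$, because $u\mapsto u^{1/(2k)}$ is subadditive. $\square$

## A.2 PROOF FOR THEOREM 1(a)

By (2), the even and odd parts $g^\pm$ of $g$ satisfy $B_\varepsilon(g^\pm)\le2B_\varepsilon(g)$. It therefore suffices to approximate a filter $g$ of parity $\kappa\in\{0,1\}$ within $5\varepsilon$ on $[0,1]$, by a filter of the same parity. Write $d_j=d_j(g,\varepsilon)$.

**Step 1: Local coordinates.** For $j\ge1$ put $u_j(t)=t^{2^j}$. This is an even function that maps $[0,1]$ increasingly into $[0,1]$ and fixes $1$. It has three further properties.

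- **(U1)** $u_j(t_{j-1})<0.23$ and $u_j(t_j)\ge0.25$.
- **(U2)** Its inverse $\tau_j$ extends analytically to $|u-1|\le0.8$, where $|\tau_j|\ge c$ and $|1-\tau_j|\le C2^{-j}$.
- **(U3)** $\sum_jw(u_j(t))\le C_1$ on $[0,1]$, where $w(u)=\sqrt{u(1-u)}$ and $C_1$ is absolute.

Property (U1) follows from $(1-2/P)^P\le e^{-2}$ and $(1-1/P)^P\ge1/4$ for $P\ge2$. For (U2), use $\tau_j(u)=\exp(2^{-j}\log u)$. For (U3), put $t=e^{-s}$ and use $w(u_j)\le\min(\sqrt{2^js},e^{-2^js/2})$.

**Step 2: Local approximants.** Let $J\ge1$ be the least integer such that $g$ oscillates by at most $2\varepsilon$ on $[t_{J-1},1]$. For an $L$-Lipschitz filter, $J\le C\log(2+L/\varepsilon)$.

Set $a_0=g(0)$. For $j\ge1$, set $a_j=a_{j-1}$ if $|g(t_j)-a_{j-1}|\le2\varepsilon$, and $a_j=g(t_j)$ otherwise. This sequence changes at most $V_\varepsilon(g)$ times.

For $0\le j\le J$, take $p_j=a_j$ if $d_j=0$. Otherwise take a polynomial $p_j$ of degree $d_j$ within $\varepsilon$ of $g$ on $I_j$. By symmetrization, $p_0$ can be given parity $\kappa$. Then $|g-p_j|\le4\varepsilon$ on $I_j$, and for $j=J$ this holds on all of $[t_{J-1},1]$.

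Put $\Delta_j=p_j-p_{j-1}$ and $k_j=1+d_j+d_{j-1}$. If $\Delta_j\ne0$, then $d_j+d_{j-1}\ge1$ or $a_j\ne a_{j-1}$. Hence
$$|\Delta_j|\le8\varepsilon\ \text{ on }[t_{j-1},t_j],\qquad\sum_{j:\Delta_j\ne0}k_j\le4B_\varepsilon(g).\tag{8}$$

**Step 3: Switching on one difference.** Fix $j$ with $\Delta_j\ne0$. By (8), (F1) and (U2), the function $F(u)=\Delta_j(\tau_j(u))\tau_j(u)^{-\kappa}$ is bounded by $\varepsilon C^{k_j}$ on $|u-1|\le0.8$.

Let $Q_j$ be its Taylor polynomial of degree $N_1$ at $u=1$. On $[0.23,1]$,
$$|F(u)-Q_j(u)|\le\varepsilon C^{k_j}(1-u)(77/80)^{N_1}.$$
For $N_1$ a large absolute multiple of $k_j$, this is at most $\varepsilon w(u)/(2C_1)$. With that choice, Cauchy's coefficient bounds give $|Q_j|\le\varepsilon C_2^{k_j}$ on $[0,1]$, with $C_2$ absolute.

Consider the polynomial $\chi_j(u)=\Pr[\operatorname{Bin}(N_2,u)\ge0.24N_2]$. Define $\bar\chi_j$ to be $0$ on $[0,0.23]$, $1$ on $[0.25,1]$, and $\chi_j$ in between. Hoeffding's inequality and the union bound give
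$$\chi_j(u)\le\min(e^{-cN_2},N_2u)\quad(u\le0.23),\qquad1-\chi_j(u)\le\min(e^{-cN_2},N_2(1-u))\quad(u\ge0.25).$$
Taking geometric means, $|\chi_j-\bar\chi_j|\le2\sqrt{N_2}\,e^{-cN_2/2}w$. For $N_2$ a large absolute multiple of $k_j$, this gives $|\chi_j-\bar\chi_j||Q_j|\le\varepsilon w/(2C_1)$. Therefore
$$\big|t^\kappa(\chi_jQ_j)(u_j(t))-\bar\chi_j(u_j(t))\Delta_j(t)\big|\le\frac\varepsilon{C_1}w(u_j(t))\qquad(0\le t\le1).\tag{9}$$

**Step 4: Gluing.** Define
$$p(t)=p_0(t)+\sum_{j:\Delta_j\ne0}t^\kappa(\chi_jQ_j)(u_j(t)).$$
By (9) and (U3), $p$ is within $\varepsilon$ of $p_0+\sum_j\bar\chi_j(u_j)\Delta_j$. By (U1), the latter is a convex combination of $p_{j-1}$ and $p_j$ on $[t_{j-1},t_j]$, and equals $p_J$ on $[t_J,1]$. Hence $|g-p|\le5\varepsilon$.

The filter $p$ has parity $\kappa$ and the form (5). By (8), its total order is at most $CB_\varepsilon(g)$. It is constant when $B_\varepsilon(g)=0$. This proves the claim for hops.

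**Real poles.** Keep $u_1=t^2$, and for $j\ge2$ use
$$u_j(t)=\big(1+3\cdot2^{j-1}(1-t^2)\big)^{-1},$$
which has two real poles outside $[-1,1]$. We have $u_j(t_{j-1})\le2/11$ and $u_j(t_j)\ge1/4$, which is (U1). The inverse satisfies $\tau_j^2=1-2^{1-j}(u^{-1}-1)/3$, and $|u^{-1}-1|\le4$ on the disc, which gives (U2). Property (U3) follows by summing two geometric series. Steps 2–4 apply unchanged and give a real-pole filter of degree at most $CB_\varepsilon(g)$. $\square$

## A.3 PROOF FOR THEOREM 1(b), (c) AND COROLLARY 1

Let $o_j(g)$ be the oscillation of $g$ on $I_j$, and put $T_\delta(g)=\sum_j\min(1,o_j(g)/\delta)$. If $d_j(g,\delta)\ge1$, then $o_j(g)>2\delta$. Each pair $a<b$ counted by $V_\delta$ has $\sum_{a\le j<b}o_j(g)>2\delta$, and these index ranges are disjoint. Thus
$$\#\{j:d_j(g,\delta)\ge1\}\le T_\delta(g),\qquad V_\delta(g)\le T_\delta(g).\tag{10}$$

**Lemma 3.** *Let $p$ have at most $m$ hops, or be a real-pole filter of degree at most $m$, with $m\ge1$ and $\|p\|\le1$. Let $0<\delta\le1$ and $\ell=\log(2/\delta)$. There are $\rho_j\ge0$ such that*
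$$\sum_j\rho_j\le Cm,\qquad d_j(p,\delta)\le C(\rho_j+\ell),\qquad T_\delta(p)\le Cm\ell.$$
*In particular, $B_\delta(p)\le Cm\ell^2$.*

*Proof.* Let $E_j$ be the $\varrho$-ellipse of $I_j$, for an absolute $\varrho>1$ sufficiently close to $1$. We claim that
$$\sup_{E_j}|p-p(t_j)|\le C\sqrt{\rho_j}\,e^{C\rho_j},\qquad\rho_j=\sum_i2^{-|j-j_i|/3},\tag{11}$$
for some list of at most $3m$ integer centers $j_i$.

Suppose first that $p$ has at most $m$ hops. Apply Lemma 1 to $f(s)=p(e^{-s})$. For $j\ge2$, the map $t\mapsto-\log t$ sends $E_j$ into $W_j$. Hence $|p'|\le C2^j\sqrt{\rho_j}e^{C\rho_j}$ on $E_j$. Since $E_j$ is convex with diameter at most $C2^{-j}$, this gives (11). Applying the same argument to $p(-t)$ handles $j\le-2$ with $m$ more centers.

For the three central bands, (3) gives $|sf'(s)|\le e^{Cm}$ on the whole sector $|\arg s|\le\pi/8$. Integrating along circular arcs from the real axis gives $|f|\le e^{Cm}$ there. The image of the open sector under $e^{-s}$ is open and contains both $(0,1)$ and a punctured disc about $0$. Together with the same bound for $p(-t)$, this gives $|p|\le e^{Cm}$ on a fixed complex neighborhood of $[-3/4,3/4]$. That neighborhood contains $E_{-1},E_0,E_1$ when $\varrho$ is close to $1$. Adding $m$ centers at $0$ proves (11).

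Suppose next that $p$ is a real-pole filter. Write $p(t)=R(z)$ with $z=(1-t)/(1+t)$, so that Lemma 2 applies to $R$. On $E_j$ we have $\operatorname{Re}z>0$, $|z|\asymp2^{-j}$ and $|1-t^2|\asymp\operatorname{diam}E_j$. Also $|p'(t)|=2|zR'(z)|/|1-t^2|$. Taking $j_i=\lfloor-\log_2\lambda_i\rfloor$ gives $N(|z|)\le C\rho_j$, and (11) follows.

The bound on $\sum_j\rho_j$ is a geometric sum. The bound on $d_j$ follows from (11) and (F2). Since $o_j(p)\le2$, inequality (11) also gives $o_j(p)\le C\sqrt{\rho_j}$. Therefore
$$T_\delta(p)\le\sum_i\sum_j\min\big(1,C2^{-|j-j_i|/6}/\delta\big)\le Cm\ell.$$
By (10), $B_\delta(p)\le C\sum_j\rho_j+C\ell\,T_\delta(p)\le Cm\ell^2$. $\square$

The remaining arguments apply equally to $H$ and $H^*$. If $H_\varepsilon(g)=0$, then $B_{2\varepsilon}(g)=0$, so assume otherwise. Let $p_i$ attain $H_{2^i\varepsilon}(g)$.

**Proof of (b).** By (2), $B_{2\varepsilon}(g)\le B_\varepsilon(p_0)$. Lemma 3 applied to $p_0/(\|g\|+\varepsilon)$ gives the first inequality.

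For the second, let $i_*$ be the first index for which $p_i$ is constant, and write
$$g=(g-p_0)+\sum_{i<i_*}(p_i-p_{i+1})+p_{i_*}.$$
The filter $p_i-p_{i+1}$ has at most $2H_{2^i\varepsilon}(g)$ hops and norm at most $3\cdot2^i\varepsilon$. By Lemma 3, its band complexity at tolerance $2^{-i-1}\varepsilon$ is at most $C(i+1)^2H_{2^i\varepsilon}(g)$. These tolerances sum to at most $\varepsilon$, so (2) gives the claim.

**Proof of (c).** Subtract $g(0)$, so that $\|g\|\le L$, and put $\ell=\log(2+L/\varepsilon)$. Lemma 3 applied to $p_0/(L+\varepsilon)$ gives
$$d_j(g,2\varepsilon)\le d_j(p_0,\varepsilon)\le C(\rho_j+\ell),\qquad\sum_j\rho_j\le CH_\varepsilon(g).$$
Since $o_j(g)\le CL2^{-|j|}$, we have $T_{2\varepsilon}(g)\le C\ell$. Now (10) gives $B_{2\varepsilon}(g)\le C(H_\varepsilon(g)+\ell^2)$. $\square$

**Proof of Corollary 1.** The $O$ statements follow from (a), (b) and the convergence of $\sum_i(i+1)^22^{-i\gamma}$. A lower bound on $H$ passes to $B$ by (a).

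Conversely, suppose $B_\varepsilon(g)=\Theta(\varepsilon^{-\gamma})$, so that $H_\varepsilon(g)=O(\varepsilon^{-\gamma})$. For every integer $k\ge1$, part (b) and monotonicity give
$$B_{2\varepsilon}(g)\le Ck^3H_\varepsilon(g)+C_g\,\varepsilon^{-\gamma}\sum_{i\ge k}(i+1)^22^{-i\gamma}.$$
For a large fixed $k$, the last term is at most half the left side for all small $\varepsilon$. Hence $H_\varepsilon(g)=\Omega(\varepsilon^{-\gamma})$. $\square$

## A.4 PROOF FOR THEOREM 2

Put $\ell=\log(1/\varepsilon)$. Fix $\eta\in(0,1)$, take $\varepsilon$ small, and let $\eta\to0$ at the end.

**Upper bound.** We use the following classical Müntz estimate. For distinct positive numbers $k,\lambda_1,\dots,\lambda_m$,
$$\operatorname{dist}_{C[0,1]}\big(t^k,\operatorname{span}\{t^{\lambda_i}\}\big)\le\prod_i\frac{|k-\lambda_i|}{k+\lambda_i}.\tag{12}$$
To verify it, put $\mathcal B(z)=\prod_i\frac{z-\lambda_i}{z+\lambda_i}$ and consider, for $s\ge0$,
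$$\frac1{2\pi i}\int_{i\mathbb R}\frac{2k}{k^2-z^2}\,\frac{\mathcal B(z)}{\mathcal B(-k)}\,e^{zs}\,dz.$$
Closing the contour to the left shows that this is $e^{-ks}$ plus a real combination of the $e^{-\lambda_is}$. Its modulus is at most $1/|\mathcal B(-k)|$, which proves (12). If all exponents are integers of one parity, the bound extends to $[-1,1]$.

Let $g\in\mathcal F$, $r=1-\varepsilon/(3L)$ and $K=\lceil(3L/\varepsilon)\log(3M/\varepsilon)\rceil$. Replacing $g(t)$ by $g(rt)$ costs at most $\varepsilon/3$. Truncating the result at degree $K$ costs at most $Mr^K\le\varepsilon/3$. It remains to approximate each $t^k$, $k\le K$, within $\varepsilon/(3M)$.

Put $h=(1-\eta)\pi^2/(2\ell)$ and
$$S=\{1,\dots,\lfloor\ell^{3/2}\rfloor\}\cup\big\{\lceil e^{ih}\rceil,\lceil e^{ih}\rceil+1:\ i\ge0,\ e^{ih}\le K\ell\big\}.$$
Then $|S|\le(1+o(1))\,4\ell^2/((1-\eta)\pi^2)$. When $e^{ih}\ge2/h$, both members of the $i$-th pair lie in $[e^{ih},e^{(i+1)h})$.

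Let $1\le k\le K$ with $k\notin S$, so that $k>\ell^{3/2}$, and put $b=\frac14\log\ell$. Every cell $[ih,(i+1)h)$ within distance $b$ of $\log k$ contains the logarithm of a hop with the parity of $k$. Use one such hop per cell in (12).

The function $\psi(u)=\log\coth(u/2)$ is decreasing, and $\int_0^\infty\psi=\pi^2/4$. The product in (12) is therefore at most
$$\exp\Big(-2\sum_{2\le i\le b/h}\psi(ih)\Big)\le\exp\Big(-\frac2h\int_{2h}^b\psi\Big)=\exp\Big(-\frac{(1-o(1))\ell}{1-\eta}\Big)\le\frac\varepsilon{3M}.$$
This bounds the first two numbers in the theorem.

The approximant is linear in $\theta_0,\dots,\theta_K$. These coefficients are continuous on $(\mathcal F,\|\cdot\|)$ by Vitali's theorem, since members of $\mathcal F$ are bounded by $M$ in the unit disc. So the third number is at most $|S|+1$.

**Lower bounds.** These follow from an interpolation lemma.

**Lemma 4.** *For small $\varepsilon$ there are points $\xi_{-m}<\dots<\xi_m$ in $(-1,1)$, with $\xi_{-i}=-\xi_i$ and $2m+1\sim(1-\eta)^2\,4\ell^2/\pi^2$, and a linear map $\mathbf a\mapsto g_{\mathbf a}$, such that $g_{\mathbf a}(\xi_i)=a_i$ and $g_{\mathbf a}\in\mathcal F$ whenever $\|\mathbf a\|_\infty\le4\varepsilon$.*

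*Proof.* Put $\omega=4(1-\eta)\ell/\pi$. Take the points $s_i=\pi i/\omega$ with $|s_i|\le(1-\eta)\ell/2$, and let $\xi_i=\tanh s_i$. Define
$$\Phi_i(\zeta)=e^{-(\zeta-s_i)^2}\frac{\sin\omega(\zeta-s_i)}{\omega(\zeta-s_i)},\qquad\varphi_i=\Phi_i\circ\operatorname{artanh},\qquad g_{\mathbf a}=\sum_ia_i\varphi_i.$$
The interpolation property is immediate.

The map $\operatorname{artanh}$ sends the unit disc onto the strip $|\operatorname{Im}\zeta|<\pi/4$. On the closed strip,
$$|\Phi_i'(\zeta)|\le C\omega\,e^{\omega|\operatorname{Im}\zeta|}e^{-(\operatorname{Re}\zeta-s_i)^2/2}.$$
Since $\varphi_i'(\tanh\zeta)=\Phi_i'(\zeta)\cosh^2\zeta$, the derivative $\varphi_i'$ is bounded in the disc. On $(-1,1)$ it is at most $C\omega e^{2|s_i|}\le C\omega\varepsilon^{\eta-1}$.

Hardy's inequality bounds the Taylor coefficients $\theta_k$ of $\varphi_i$ by
$$\sum_{k\ge1}|\theta_k|\le\frac12\int_{|z|=1}|\varphi_i'(z)||dz|=\frac12\int_{|\operatorname{Im}\zeta|=\pi/4}|\Phi_i'(\zeta)||d\zeta|\le C\omega\varepsilon^{\eta-1},$$
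and $|\theta_0|\le1$. Thus both the coefficient norm and the Lipschitz constant of $g_{\mathbf a}$ are $O(\ell^3\varepsilon^\eta)$, which tends to zero. $\square$

Take $a_i=4\varepsilon(-1)^i$ for $i>0$ and $a_i=0$ otherwise. The even and odd parts of $g_{\mathbf a}$ both equal $2\varepsilon(-1)^i$ at $\xi_1,\dots,\xi_m$. If a polynomial $p$ is within $\varepsilon$ of $g_{\mathbf a}$, its even and odd parts are nonzero and each has at least $m-1$ positive zeros. By Descartes' rule of signs, each has at least $m$ monomials. So $H_\varepsilon(g_{\mathbf a})\ge2m-1$, which bounds the first two numbers from below.

For the third we follow DeVore, Howard and Micchelli (1989). If the encoder has at most $2m$ coordinates, the Borsuk–Ulam theorem gives $\mathbf a$ with $\|\mathbf a\|_\infty=4\varepsilon$ and $\mathcal E(g_{\mathbf a})=\mathcal E(g_{-\mathbf a})$. These two filters are at least $8\varepsilon$ apart, so no decoder approximates both within $\varepsilon$. $\square$

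## A.5 PROOF FOR PROPOSITION 1

By scaling, assume $M,L\ge1$.

For $P=1$, take $g(t)=t^k/k$ with $k=\lfloor1/(10\varepsilon)\rfloor$. An approximant $q$ has $\|q\|\le1.1/k$ and $q(1)-q(1-1/k)\ge0.4/k$. Hence $\|q'\|\ge0.4$, and (F3) gives $K^2\ge k/3$.

For $P\ge2$, take $g(t)=t$. If $P$ is even, then $q(t^P)$ is even and the error is at least $1$. If $P\ge3$ is odd and $\varepsilon\le1/4$, then $\|q\|\le2$ and $q((4\varepsilon)^P)-q(0)\ge2\varepsilon$. By (F3), $2K^2(4\varepsilon)^3\ge2\varepsilon$, so $K\ge1/(8\varepsilon)$. $\square$

## A.6 PROOF FOR THEOREM 3

Fix a hop set $S$. Let $\{\boldsymbol\phi_a\}$ be a $\|\cdot\|_n$-orthonormal basis of the span of $\tilde{\mathbf A}^k\mathbf x$, $k\in S\cup\{0\}$. The basis can be computed without labels. From $N$ labels, form
$$\hat{\mathbf y}_S=\sum_a\Big(\frac1N\sum_{i=1}^Ny_i\phi_a(v_i)\Big)\boldsymbol\phi_a.$$
Each coefficient is unbiased for the corresponding coefficient of $\mathbf y^*$ and has variance at most $1/N$. So for every filter $p$ with hop set $S$,
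$$\mathbb E\|\hat{\mathbf y}_S-\mathbf y^*\|_n^2\le\|p(\tilde{\mathbf A})\mathbf x-\mathbf y^*\|_n^2+\frac{|S|+1}N.\tag{13}$$

**Part (a).** On the first half of the sample, compute $\hat{\mathbf y}_S$ for the hop set of every bank $(K_0,\dots,K_J)$. Clip each predictor to $[-1,1]$, which cannot increase its risk. Give the bank the prior weight
$$\pi(K_0,\dots,K_J)=2^{-(J+1)}\prod_{j=0}^J2^{-(K_j+1)}.$$
These weights sum to one.

On the second half, apply the progressive mixture rule (Catoni, 2004; Audibert, 2009). For countably many fixed $[-1,1]$-valued predictors $\mathbf h_b$ with prior weights $\pi_b$, and $N'$ labels in $[-1,1]$, its expected excess square risk is at most
$$\inf_b\Big\{\|\mathbf h_b-\mathbf y^*\|_n^2+\frac{8\log(1/\pi_b)}{N'}\Big\}.$$

By Theorem 1(a) at tolerance $2\varepsilon$ and Theorem 1(c), some bank $p$ within $20\varepsilon$ of $g$ has
$$1+J+\sum_jK_j\le C\big(H_\varepsilon(g)+\log^2(2+L/\varepsilon)\big).$$
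Up to a constant, this bounds both $|S|+1$ and $\log(1/\pi)$ for that bank. Also
$$\|p(\tilde{\mathbf A})\mathbf x-\mathbf y^*\|_n^2\le2\|g(\tilde{\mathbf A})\mathbf x-\mathbf y^*\|_n^2+2(20\varepsilon)^2.$$
Combining these bounds with (13) proves (a).

**Part (b).** For the upper bound, use (13) with the hop set of Theorem 2 at $\varepsilon=n_l^{-1/2}$. The risk is at most $(|S|+2)/n_l$, and $|S|\sim\pi^{-2}\log^2n_l$.

For the lower bound, apply Lemma 4 with $\varepsilon=n_l^{-1/2}\log^2n_l$, and put $\bar m=2m+1\sim(1-\eta)^2\pi^{-2}\log^2n_l$. Take the disjoint union of the graphs (1) with eigenvalues $\xi_i$, and let $\mathbf x=(1,-1)^\top$ on each component. Then $g_{\mathbf a}(\tilde{\mathbf A})\mathbf x=(a_i,-a_i)^\top$ on component $i$. Let the labels be $\pm1$ with these means.

Any predictor has excess risk at least $\bar m^{-1}\sum_i(\hat a_i-a_i)^2$, where $\hat a_i$ is half the difference of its two predictions on component $i$. Draw the $a_i$ independently with density $\varepsilon^{-1}\cos^2(\pi a/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$. This prior has Fisher information $\pi^2/\varepsilon^2$. The sample has Fisher information at most $n_l/(\bar m(1-\varepsilon^2))$ about each $a_i$.

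The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean square error from below by the reciprocal of the sum of these two informations. Thus
$$\mathbb E(\hat a_i-a_i)^2\ge\Big(\frac{n_l}{\bar m(1-\varepsilon^2)}+\frac{\pi^2}{\varepsilon^2}\Big)^{-1}=(1-o(1))\frac{\bar m}{n_l}.$$
Averaging over $i$ and letting $\eta\to0$ completes the proof. $\square$
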